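# Exponentiated Gradient Can Be Tuned to the Minimax Rate in Stochastic Bandits with Nonnegative Losses

Claude

*Autonomous unpublished manuscript*

**Abstract:** The exponentiated gradient strategy of Juditsky, Nazin, Tsybakov and Vayatis for the stochastic $N$-armed bandit depends on three sequences: gains, temperatures and loss shifts. Its known gap-free bound exceeds the minimax rate by a factor $\sqrt{\ln N}$. We remove this factor by tuning alone. For nonnegative losses whose conditional second moments are at most a known $\sigma^2$, we construct deterministic, horizon-free sequences that give excess risk $O(\sigma\sqrt{N/T})$ at every horizon $T$. A constant shift suffices when $T\ge N\ln^4N$. For signed losses under an exponential moment condition with known constants, the factor $\sqrt{\ln N}$ also disappears, but a factor $\ln T$ remains. The tuning uses rare, extremely long steps, and its constants are large.

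## 1. INTRODUCTION

In the stochastic bandit problem, a forecaster repeatedly picks one of $N$ actions and sees only the loss of that action. The excess risk is the expected average loss over $T$ steps minus the mean loss of the best action. A bound on it is gap-free if it does not involve the differences between the means. For $T\ge N$, no such bound can have smaller order than $\sqrt{N/T}$ (Auer et al. (2002)).

Juditsky et al. (2008) analysed exponentiated gradient with importance-weighted losses and no forced exploration, which is a form of the algorithm Exp3. They obtained the order $\sqrt{(N/T)\ln N}$ for nonnegative losses with bounded second moments, and the same order times $\ln T$ for signed losses with an exponential moment. Their algorithm leaves three parameter sequences free. We ask how far its bounds can be improved by choosing these sequences differently.

The rate $\sqrt{N/T}$ has since been reached by other algorithms. Audibert and Bubeck (2010) and Zimmert and Seldin (2021) replace exponential weights by polynomial ones. Audibert and Bubeck (2010) also give an index strategy, which Wei and Srivastava (2021) extend to i.i.d. heavy-tailed losses. To our knowledge, every gap-free bound for Exp3 itself retains $\sqrt{\ln N}$; see, for example, Theorem 3.1 of Bubeck and Cesa-Bianchi (2012) and the variant of Neu (2015).

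We show that, for stochastic nonnegative losses, the unchanged algorithm attains the minimax order. Its parameters are fixed in advance from $N$ and the moment bound, and its temperature is nondecreasing. Very long gradient steps turn the dual vector into a queue. A predetermined sequence of such steps can select promising actions, suspend the others, and give half of the probability to one leading action. The leader replaces the entropy term $\ln N$ by a constant. Shifting the losses upwards makes these operations reliable, and it also lets the optimal action recover from a very small probability.

Several ideas come from earlier work. That long steps alone can improve a convergence guarantee was shown for smooth convex gradient descent by Grimmer (2024) and Altschuler and Parrilo (2025), through a different mechanism. Testing ever fewer actions ever more accurately is the principle of median elimination (Even-Dar et al. (2006)), and Karnin et al. (2013) use its output as a reference action. Our short steps decay linearly, as in the last-iterate analyses of Zamani and Glineur (2025) and Liu and Zhou (2024).

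Section 2 gives the model and the algorithm, Section 3 the results, and Section 4 the tuning. The proofs are in Appendix A.

## 2. STATEMENT OF THE PROBLEM

Let $N\ge2$. At time $t$ the forecaster chooses $k_t\in\{1,\dots,N\}$ and observes a loss $\eta_t$. Let $\mathcal F_t$ be generated by the actions and losses up to time $t$. We use the assumptions of Juditsky et al. (2008), each holding almost surely for all $t$.

**A1.** $\mathbb E\{\eta_t\mid\mathcal F_{t-1},k_t=k\}=a_k$ for unknown numbers $a_1,\dots,a_N$.

**A2.** $\mathbb E\{\eta_t^2\mid\mathcal F_{t-1},k_t\}\le\sigma^2$.

**A3.** $\eta_t\ge0$.

**A4.** $\mathbb E\{|\eta_t|e^{-\kappa\eta_t/\sigma}\mid\mathcal F_{t-1},k_t\}\le C_\eta\sigma$.

The positive constants $\sigma,\kappa,C_\eta$ are known whenever the corresponding assumption is used. Independence is not required. With $a_{\min}=\min_ka_k$ and $\Phi_T=T^{-1}\sum_{t\le T}\eta_t$, the excess risk is $\mathbb E(\Phi_T)-a_{\min}$.

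Write $z^{(k)}$ for the coordinates of a vector, $e_N(k)$ for the $k$th unit vector, and $x^\pm=\max\{\pm x,0\}$. The algorithm starts from $\zeta_0=0$ and the uniform distribution $p_0$. At step $t$ it draws $k_t$ from $p_{t-1}$ and sets

$$
\zeta_t=\zeta_{t-1}+\gamma_t\frac{(\eta_t+\Delta_t)^+}{p_{t-1}^{(k_t)}}\,e_N(k_t),
\qquad
p_t^{(k)}=\frac{\exp(-\zeta_t^{(k)}/\beta_t)}{\sum_l\exp(-\zeta_t^{(l)}/\beta_t)}.
\tag{1}
$$

A *tuning* is a deterministic choice of gains $\gamma_t>0$, temperatures $\beta_t>0$ and shifts $\Delta_t\ge0$ that does not depend on the horizon.

The benchmark comes from the proof of Theorem 5.1 in Auer et al. (2002). For every strategy and every $T\ge N$, there are i.i.d. losses in $\{0,\sigma\}$, hence satisfying A1–A3, for which

$$
\mathbb E(\Phi_T)-a_{\min}\ge\frac{\sigma}{20}\sqrt{\frac NT}.
\tag{2}
$$

## 3. RESULTS

Throughout, $C$ denotes an absolute constant whose value may change. The tunings of Section 4 have nondecreasing temperatures and a parameter $\Lambda\in\{0,\ln N\}$.

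**Theorem 1.** Assume A1, A2 and A3, and run (1) with the tuning of Section 4 and the choice (7).

(i) If $\Lambda=\ln N$, so that $\Delta_t\in\{\sigma,\sigma(1+\ln N)\}$, then for every $T\ge1$,

$$
\mathbb E(\Phi_T)-a_{\min}\le C\sigma\sqrt{\frac NT}.
\tag{3}
$$

(ii) If $\Lambda=0$, so that $\Delta_t\equiv\sigma$, then for every $T\ge1$,

$$
\mathbb E(\Phi_T)-a_{\min}\le C\sigma\left(\sqrt{\frac NT}+\frac{N\ln^2N}{T}\right).
\tag{4}
$$

**Theorem 2.** Assume A1, A2 and A4, and run (1) with the tuning of Section 4, the choice (8) and $\Lambda=\ln N$. Then for every $T\ge1$,

$$
\mathbb E(\Phi_T)-a_{\min}\le C\sigma\left(1+\frac{\ln((2+C_\eta)T)}{\kappa}\right)\sqrt{\frac NT}.
\tag{5}
$$

By (2), the order in (3) cannot be improved by any strategy when $T\ge N$. The same holds for (4) when $T\ge N\ln^4N$.

*Remark 1.* Retuning is necessary. Under A3, Juditsky et al. (2008) take $\gamma_t=1$, $\Delta_t=0$ and $\beta_t=\beta_0\sqrt{t+1}$, with $\beta_0=\sigma\sqrt{N/\ln N}$. Let $N\ge3$ and $T\ge N\ln N$. Give action 1 the loss 0 and all other actions the loss $d=\beta_0\ln(N-1)/(2\sqrt T)\le\sigma$.

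For $t<T$, the average of $\zeta_t^{(2)},\dots,\zeta_t^{(N)}$ has mean $dt$. With probability at least $1/2$ it is therefore at most $2dt\le\beta_t\ln(N-1)$, and then Jensen's inequality gives $p_t^{(1)}\le1/2$. The excess risk of this tuning is thus at least $d/4\ge(\sigma/16)\sqrt{(N/T)\ln N}$.

*Remark 2.* In Theorem 1 the positive part in (1) is never active. Part (ii) concerns plain exponentiated gradient, applied to the losses $\eta_t+\sigma$. If $\eta_t\ge\sigma/2$, then (4) also holds with no shift: take $s=\sigma/2$ and $\bar\Delta=0$ in Section 4.

*Remark 3.* Our tuning is not intended for practice, since some ratios $\gamma_t/\beta_{t-1}$ are exponentially large in $N$. It relies on A1, and we claim nothing for adversarial means. We do not determine whether zero shift suffices for all nonnegative losses, or whether another tuning removes $\ln T$ from (5).

## 4. DEFINITION OF THE STRATEGY

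Put

$$
R=\frac{1+\ln N}{1+\Lambda}\ge1,\qquad j_0=10+\lceil\log_2R\rceil .
$$

Let $m_{-1}=N$ and $m_i=\lceil N/32^i\rceil$ for $i\ge0$. Let $I$ be the first index with $m_I=1$.

Time is divided into epochs $j=j_0,j_0+1,\dots$, and each epoch into rounds $i=0,\dots,I$. In epoch $j$, set

$$
\delta=2^{-j},\qquad\delta_i=2^{-i}\delta,\qquad K_i=2^{12+i},\qquad n_i=K_i^2m_i/\delta_i^2 .
$$

Round $i$ has $m_{i-1}+m_i$ *long* steps followed by $n_i$ *short* steps. For $0\le i\le I$ we have $m_i\le N2^{-i}$ and $m_i\le32^{1-i}N$. Hence an epoch has at most $5N$ long steps, and its length $L=L_j$ satisfies

$$
2^{24}N4^j\le L\le2^{31}N4^j.
\tag{6}
$$

Each epoch has a unit $s=s_j$ and a basic shift $\bar\Delta$. For Theorem 1,

$$
s=\bar\Delta=\sigma.
\tag{7}
$$

For Theorem 2,

$$
s=2\sigma\max\{1,\kappa^{-1}\ln(C_\eta L^3)\},\qquad\bar\Delta=3s/2.
\tag{8}
$$

We specify each gain through the *weight* $s\gamma_t$ of its step. The temperature of step $t$ is $\beta_{t-1}$, and $\beta_0=1$. Put $H=L^5$. Let $\Gamma_t$ be $\beta_{t-1}$ plus the total weight of all steps before $t$, omitting the discarding steps (b) of the current epoch.

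With $m=m_i$ and $n=n_i$, round $i$ consists of the following phases.

- **(a) Selection.** Make $m$ steps, where step $t$ has weight $2H\Gamma_t$.
- **(b) Discarding.** Make $m_{i-1}-m$ steps of weight $2H\Gamma_{t'}$, where $t'$ is the last step of the epoch.
- **(c) Marking.** Make one step $t$ of weight $\theta=2H\Gamma_t$. Put $\beta'=2H\theta$.
- **(d) Placement.** Make $m-1$ steps of weight $\beta'(1+\ln m)/(1+\Lambda)$.
- **(e) Learning.** Raise the temperature to $\beta'$. Make $n$ short steps, the $r$th having weight $\varepsilon_r\beta'$, where

$$
\varepsilon_r=\frac{\delta_i}{3mn}\bigl(2(n-r)+3\bigr).
\tag{9}
$$

The temperature changes only at the start of (e). The shift is $\bar\Delta+s\Lambda$ in (d) and $\bar\Delta$ at all other steps. Since $\Gamma_t$ omits the current discarding steps, the definition in (b) is not circular. No parameter depends on the observations or on $T$.

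For the analysis only, call the set of actions drawn in (a) the *pool* $S_i$, and the first action drawn there the *leader* $c_i$.

## Appendix A. PROOFS

We show that an epoch divides the leader's expected gap by 8, up to an error of order $s\delta$. Until Section A.4, fix one epoch and put

$$
\omega=L^{-3},\qquad\ell_t=(\eta_t+\bar\Delta)^+/s,\qquad g^{(k)}=(a_k-a_{\min})/s\in[0,1].
$$

Conditionally on $\mathcal F_{t-1}$ and $k_t=k$, we have

$$
\mathbb E\ell_t^2\le4,\qquad\mathbb P(\ell_t<1)\le\omega,\qquad
\mu_t^{(k)}:=\mathbb E\ell_t=\bar\mu+g^{(k)}+\nu_t^{(k)},
\tag{A.1}
$$

where $\bar\mu=(a_{\min}+\bar\Delta)/s$ and $0\le\nu_t^{(k)}\le\omega$.

Indeed, the second moment bound follows from Minkowski's inequality. Under A3 and (7), $\ell_t\ge1$ and $\nu_t=0$. Under (8), the event $\ell_t<1$ is $\eta_t<-s/2$, and A4 bounds the conditional mean of $|\eta_t|1\{\eta_t<-s/2\}$ by $C_\eta\sigma e^{-\kappa s/(2\sigma)}\le\sigma\omega$. Since $s\ge2\sigma$, this gives both remaining assertions.

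A step of weight $\theta$ adds $\theta\ell_t/p_{t-1}^{(k_t)}$ to the drawn coordinate of $\zeta$. In phase (d), $\ell_t$ is replaced by a number that is at most $\ell_t+\Lambda$, with equality if $\ell_t>0$.

### A.1 The long steps

Let $\zeta_t^\circ$ be $\zeta_t$ without the contributions of this epoch's discarding steps. Call action $k$ *remote* at step $t$ if

$$
\zeta_{t-1}^{(k)}\ge\min_l\zeta_{t-1}^{(l)}+H\beta_{t-1}.
$$

The remote actions have total probability at most $Ne^{-H}\le\omega$.

Let $\mathcal B$ be the event that at some step $t$ of the epoch a remote action is drawn, or $\ell_t<1$, or $\|\zeta_{t-1}^\circ\|_1>H\Gamma_t$. By (A.1), applied in this and all earlier epochs,

$$
\mathbb E\|\zeta_{t-1}^\circ\|_1\le N(2+\ln N)\Gamma_t\le L^2\Gamma_t.
$$

Markov's inequality and a union bound give

$$
\mathbb P(\mathcal B)\le3L\omega=3/L^2.
\tag{A.2}
$$

This bound does not assume that earlier epochs behaved as intended.

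**Lemma 1.** Outside $\mathcal B$, the pool $S_0$ contains all actions, and every round $i$ has the following properties.

1. Before each short step, the actions outside $S_i$ have total probability at most $\omega$.
2. The distribution $p$ at the start of (e) satisfies $p^{(c_i)}\ge1/2$.
3. Each $k\in S_i\setminus\{c_i\}$ is drawn exactly once in (d). If $\ell$ is the value of $\ell_t$ at that step, then $\ln(m_ip^{(k)})\ge-6R\ell$.

*Proof.* Call an action *live* if it has not been drawn at a discarding step of this epoch. Before step $t$, live coordinates are at most $H\Gamma_t$. The other coordinates are at least $2H\Gamma_{t'}$, and $\Gamma_{t'}\ge\Gamma_t\ge\beta_{t-1}$. So discarded actions remain remote throughout the epoch.

Suppose that round $i$ starts with $m_{i-1}$ live actions, as round 0 does. Write $m=m_i$, and let $\beta$ be the temperature in (a)–(d). An action drawn in (a) or (c) acquires a coordinate of at least $2H\Gamma_t$. This exceeds every other live coordinate by at least $H\beta$.

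Hence (a) draws $m$ distinct live actions. It leaves their coordinates increasing in the order of drawing, with separations of at least $H\beta$, and at least $H\beta$ above the other live coordinates. Phase (b) therefore discards exactly those other actions. This completes the induction and proves property 1.

Phase (c) now draws $c_i$ and raises its coordinate to at least $\theta$, while the other pool coordinates are at most $\theta/2$. Note that $\theta/2\ge H\beta$. An action drawn in (d) acquires a coordinate of at least $\beta'(1+\ln m)\ge\theta$. Thus (d) draws the remaining pool actions in order. At each of these steps only one action is not remote, so it has probability at least $1-\omega$.

If $m\ge2$, then $\Gamma_t\le2\theta$ at the first step of (d). Hence the leader's coordinate is at most $2H\theta=\beta'$. At temperature $\beta'$, each other pool action therefore has probability at most $p^{(c_i)}/m$. For every $m\ge1$ we obtain $1-\omega\le(2-1/m)p^{(c_i)}$. Since $2\omega\le1/m$, property 2 follows.

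Finally, for $k$ as in property 3, at the start of (e),

$$
\frac{\zeta^{(k)}}{\beta'}\le1+\frac{(1+\ln m)(\ell+\Lambda)}{(1+\Lambda)(1-\omega)}
\le1+(1+2\omega)(1+\ln m+R\ell)\le3+\ln m+2R\ell .
$$

Combine this with $p^{(k)}\ge\frac12e^{-\zeta^{(k)}/\beta'}$ and $R\ell\ge1$. □

### A.2 The short steps and the leader

When considering phase (e) of round $i$, we write $m=m_i$ and $n=n_i$, and renumber its steps $t=1,\dots,n$. Its distributions are $p_0,\dots,p_n$, and the next leader is drawn from $p_n$. Let $\mathbb E_{t-1}$ denote expectation given the history before step $t$.

Put $\alpha=\delta_i/(3mn)$ and $\lambda_t=\alpha(n+1-t)^2$, so that $\varepsilon_t=\lambda_{t-1}-\lambda_t$. Since $2\alpha(n+1-t)\le\varepsilon_t\le3\alpha(n+1-t)$, we have

$$
\begin{gathered}
m\varepsilon_t\le\delta_i,\qquad
\frac2n\le\frac{\varepsilon_t}{\lambda_t}\le3,\qquad
\frac{2m\varepsilon_t^2}{\lambda_t}\le\frac{6\delta_i}{n},\\
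\lambda_0\ge\frac1{\delta_i},\qquad\lambda_n\le\delta_i,\qquad
\sum_{t=1}^nm\varepsilon_t^2\ge\frac{4K_i^2}{27}.
\end{gathered}
\tag{A.3}
$$

With $\hat\ell_t=\ell_te_N(k_t)/p_{t-1}^{(k_t)}$, the update is

$$
p_t^{(k)}=\frac{p_{t-1}^{(k)}e^{-\varepsilon_t\hat\ell_t^{(k)}}}{1-w_t},
\qquad
w_t=p_{t-1}^{(k_t)}\Bigl(1-e^{-\varepsilon_t\hat\ell_t^{(k_t)}}\Bigr).
$$

Here $0\le w_t\le\min\{1,\varepsilon_t\ell_t\}$. Apply $1-e^{-x}\ge x-x^2/2$ to the at most $m$ actions of $S_i$, and use $w_t\ge0$ and $\mu_t^{(k)}\le2$ for the others. This gives

$$
\mathbb E_{t-1}w_t\ge\varepsilon_tp_{t-1}^\top\mu_t-2m\varepsilon_t^2-2\varepsilon_tp_{t-1}(S_i^c).
\tag{A.4}
$$

Define $\pi_t=2p_{t-1}(S_i^c)+\omega$. By Lemma 1 and (A.2), summing over all short steps of the epoch,

$$
\mathbb E\sum\pi_t\le L\bigl(3\omega+2\mathbb P(\mathcal B)\bigr)\le9/L\le\delta.
\tag{A.5}
$$

Call a short step *cheap* if $p_{t-1}^\top g\le3\delta+\pi_t$. This is determined before the step is made. Let $\mathcal C$ be the event that the epoch contains a cheap step. Write $c=c_0$ for the first action drawn in this epoch, and $c'$ for the first action drawn in the next one.

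**Lemma 2.** We have

$$
\mathbb E\bigl(g^{(c')}-g^{(c)}\bigr)^+\le20\delta,
\qquad
\mathbb E\bigl[g^{(c')}1_{\mathcal C}\bigr]\le24\delta.
\tag{A.6}
$$

Moreover, summing over all steps of the epoch,

$$
\mathbb E\sum g^{(k_t)}\le L\bigl(2\,\mathbb Eg^{(c)}+41\delta\bigr).
\tag{A.7}
$$

*Proof.* Let $b$ be either $0$ or $g^{(c)}$, and put $h^{(k)}=(g^{(k)}-b)^+$. In each learning phase define

$$
F_t=-\frac1{\lambda_t}\ln\sum_kp_t^{(k)}e^{-\lambda_th^{(k)}}.
$$

Then $0\le F_t\le p_t^\top h\le1$. Let $q$ be the probability vector proportional to $p_{t-1}^{(k)}e^{-\lambda_{t-1}h^{(k)}}$. The update and Jensen's inequality give

$$
\begin{aligned}
\lambda_tF_t-\lambda_{t-1}F_{t-1}
&=-\ln\sum_kq^{(k)}e^{-\varepsilon_t(\hat\ell_t^{(k)}-h^{(k)})}+\ln(1-w_t)\\
&\le\varepsilon_tq^\top(\hat\ell_t-h)-w_t .
\end{aligned}
$$

If $g^{(k)}<b$, then $h^{(k)}=0$ and so $q^{(k)}\ge p_{t-1}^{(k)}$. Since $g^{(k)}-h^{(k)}=b-(b-g^{(k)})^+$, it follows from (A.1) that

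$$
(q-p_{t-1})^\top(\mu_t-h)\le\omega.
$$

Using $\mathbb E_{t-1}\hat\ell_t=\mu_t$ and (A.4), we obtain

$$
\lambda_t\mathbb E_{t-1}F_t\le\lambda_{t-1}F_{t-1}-\varepsilon_tp_{t-1}^\top h+2m\varepsilon_t^2+\varepsilon_t\pi_t.
$$

Divide by $\lambda_t$ and apply (A.3):

$$
\mathbb E_{t-1}F_t\le F_{t-1}-\frac2n\bigl(p_{t-1}^\top h-F_{t-1}\bigr)+\frac{6\delta_i}{n}+3\pi_t.
\tag{A.8}
$$

At the two ends of the phase, with $c_{I+1}=c'$,

$$
F_0\le h^{(c_i)}+\delta_i+1\{p_0^{(c_i)}<1/2\},
\qquad
\mathbb E_nh^{(c_{i+1})}=p_n^\top h\le F_n+\delta_i.
\tag{A.9}
$$

The first inequality follows by keeping only the leader's term in $F_0$ and using $\lambda_0\ge1/\delta_i$. The second follows from $e^{-x}\le1-x+x^2/2$ and $\lambda_n\le\delta_i$.

Now list the values from all rounds in chronological order:

$$
h^{(c_0)},F_0,\dots,F_{n_0},\ h^{(c_1)},F_0,\dots,F_{n_1},\ \dots,\ h^{(c')}.
$$

By (A.8) and (A.9), this bounded adapted sequence is a supermartingale up to nonnegative predictable errors. By Lemma 1, (A.2) and (A.5), the sum of the errors has expectation at most

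$$
8\sum_i\delta_i+3\delta+L\,\mathbb P(\mathcal B)\le20\delta.
$$

For $b=g^{(c)}$ the sequence starts at zero, which proves the first bound in (A.6).

For the rest take $b=0$. Just before the first cheap step, the value of the sequence is at most $3\delta+\pi_t$. Its expectation on $\mathcal C$ is at most $4\delta$, by (A.5). Optional stopping from that time to the end adds at most $20\delta$. This proves the second bound in (A.6).

Every term of the sequence has mean at most $\mathbb Eg^{(c)}+20\delta$. Summing (A.8) over one phase gives

$$
\frac2n\sum_{t=1}^n\mathbb E\bigl(p_{t-1}^\top g-F_{t-1}\bigr)\le\mathbb Eg^{(c)}+40\delta.
$$

Hence $\sum_{t=1}^n\mathbb E\,p_{t-1}^\top g\le n(2\,\mathbb Eg^{(c)}+40\delta)$. The long steps contribute at most $5N\le L\delta$, and (A.7) follows. □

### A.3 The optimal action

Fix an action $*$ with $g^{(*)}=0$. In a learning phase put $y_t=\ln(mp_t^{(*)})$. The next lemma shows that, unless a cheap step occurs, this action is likely to rise even from a very small probability.

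We use the inequality of Dubins and Savage (1965). For martingale differences $d_t$ with finite conditional variances $V_t$, and any $x,x'>0$,

$$
\mathbb P\Bigl(\exists t:\ \sum_{r\le t}d_r\ge x+x'\sum_{r\le t}V_r\Bigr)\le\frac1{1+xx'}.
\tag{A.10}
$$

**Lemma 3.** Given the history at the start of phase (e) of round $i$, the probability that this phase has no cheap step and ends with $y_n\le\ln K_i$ is at most

$$
\delta_i(\ln K_i+2+y_0^-)+39/K_i.
$$

*Proof.* Put $K=K_i$, $D=1/\delta_i$ and $z=\ln K+1$. We have $y_t\ge y_{t-1}+\xi_t$, where $\xi_t=w_t-\varepsilon_t\hat\ell_t^{(*)}\le1$. At a step that is not cheap, (A.1), (A.3) and (A.4) give

$$
\mathbb E_{t-1}\xi_t\ge\varepsilon_t\bigl(p_{t-1}^\top g-\pi_t-2m\varepsilon_t\bigr)\ge m\varepsilon_t^2,
\qquad
\mathbb E_{t-1}\xi_t^2\le\frac{8\varepsilon_t^2}{p_{t-1}^{(*)}}.
\tag{A.11}
$$

Let $\rho$ be the first $t\ge0$ at which $y_t\notin(-D,z)$, or $t=n$, or step $t+1$ is cheap. Set $\bar y_t=\min\{y_t,z+1\}$. For $1\le t\le\rho$ we have $\bar y_t\ge\bar y_{t-1}+\xi_t$. The event in the lemma can occur in three ways.

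*First way: $y_\rho\le-D$.* The process $z+1-\bar y_{t\wedge\rho}$ is a nonnegative supermartingale. Hence this case has probability at most $(z+1+y_0^-)/D$.

*Second way: $\rho=n$.* Consider the nonnegative, increasing, convex function

$$
f(y)=e^{y/2}+(1+y/D)^+.
$$

We claim that, on the event $t\le\rho$,

$$
\mathbb E_{t-1}f(\bar y_t)-f(\bar y_{t-1})\ge m\varepsilon_t^2/96.
\tag{A.12}
$$

Write $y=y_{t-1}$, $p=p_{t-1}^{(*)}$ and $\varepsilon=\varepsilon_t$, and let

$$
Q(x)=f(y+x)-f(y)-f'(y)x\ge0.
$$

The left side of (A.12) is at least $f'(y)\mathbb E_{t-1}\xi_t+\mathbb E_{t-1}Q(\xi_t)$, and both terms are nonnegative. If $mp\ge1/2$, then $f'(y)\ge1/3$ and (A.11) suffices.

Otherwise $y<0$ and $p<1/2$. With conditional probability at least $p/2$, action $*$ is drawn and $\ell_t\ge1$. In that case

$$
\xi_t\le\varepsilon\ell_t(1-1/p)\le-v,\qquad v:=\varepsilon/(2p).
$$

Since $Q$ is nonincreasing on $(-\infty,0]$, it suffices to prove $pQ(-v)\ge m\varepsilon^2/48$. Each summand of $f$ contributes a nonnegative amount to $Q$. We use $1/D\ge m\varepsilon$ and the inequality $e^{-x}-1+x\ge\min\{x,x^2\}/3$ for $x\ge0$.

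- If $v\le2$, the exponential summand gives
$$pQ(-v)\ge\frac{p\sqrt{mp}\,v^2}{12}=\frac{m\varepsilon^2}{48\sqrt{mp}}\ge\frac{m\varepsilon^2}{48}.$$
- If $2<v\le2D$, then $mp\ge m\varepsilon/(4D)\ge(m\varepsilon)^2/4$. The exponential summand gives
$$pQ(-v)\ge\frac{\varepsilon\sqrt{mp}}{12}\ge\frac{m\varepsilon^2}{24}.$$
- If $v>2D$, the other summand gives
$$pQ(-v)\ge p\Bigl(\frac vD-1\Bigr)\ge\frac{\varepsilon}{4D}\ge\frac{m\varepsilon^2}{4}.$$

This proves (A.12). Sum it up to $\rho$, and use (A.3) and $f(z+1)\le3\sqrt K$. Since $K\ge2^{12}$,

$$
\mathbb P(\rho=n)\le\frac{96\cdot27\cdot3\sqrt K}{4K^2}\le\frac{31}{K}.
$$

*Third way: $y_\rho\ge z$, and $y_t$ later falls to $\ln K$ or below with no cheap step.* From time $\rho$ to the first such fall, the sum of the $\xi_t$ is at most $-1$. At each of these steps $p_{t-1}^{(*)}\ge K/m$. By (A.11), the conditional mean of $\xi_t$ is then at least $K/8$ times its conditional variance. Apply (A.10) after time $\rho$, with $d_t=\mathbb E_{t-1}\xi_t-\xi_t$, $x=1$ and $x'=K/8$. This case has probability at most $8/K$.

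Adding the three bounds proves the lemma. □

**Lemma 4.** $\mathbb Eg^{(c')}\le\frac18\mathbb Eg^{(c)}+45\delta$.

*Proof.* Let $\mathcal G$ be the history up to and including the first step of the epoch. Outside $\mathcal B$ we have $*\in S_0$. In the last round $m=1$, so $y_n\le0$. Consider the last round whose pool contains $*$. It follows that outside $\mathcal B\cup\mathcal C$, one of the following occurs for some $i$:

1. $*\in S_i$, and round $i$ has no cheap step and ends with $y_n\le\ln K_i$;
2. $i<I$, round $i$ ends with $y_n>\ln K_i$, and $*\notin S_{i+1}$.

For the first event, let $\ell^*$ be the value of $\ell_t$ at the first placement step of round $i$ that draws $*$. Put $\ell^*=1$ if there is no such step. By (A.1), $\mathbb E(\ell^*\mid\mathcal G)\le2$. Outside $\mathcal B$, Lemma 1 shows that $*\in S_i$ implies $y_0^-\le6R\ell^*$. This last condition is determined before phase (e), so Lemma 3 applies on it. Given $\mathcal G$, the first event therefore occurs outside $\mathcal B$ with probability at most

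$$
\delta_i(\ln K_i+2+12R)+39/K_i.
$$

For the second event, recall that the next selection phase uses the same temperature. Until $*$ is drawn, only other coordinates increase, so its probability stays above $K_i/m_i$. That phase has $m_{i+1}\ge m_i/32$ steps. The conditional probability of missing $*$ is at most $e^{-K_i/32}\le1/K_i$.

Summing over $i$ and using $R\delta\le2^{-10}$, we get

$$
\mathbb P(\mathcal B^c\cap\mathcal C^c\mid\mathcal G)\le47R\delta+80\cdot2^{-12}\le\frac18.
$$

Finally,

$$
g^{(c')}\le g^{(c')}1_{\mathcal C}+g^{(c)}1_{\mathcal C^c}+\bigl(g^{(c')}-g^{(c)}\bigr)^+.
$$

Since $g^{(c)}$ is $\mathcal G$-measurable, the middle term has mean at most $\frac18\mathbb Eg^{(c)}+\mathbb P(\mathcal B)$. Now apply (A.6) and $\mathbb P(\mathcal B)\le\delta$. □

### A.4 Proof of Theorems 1 and 2

Let $r_j$ be the expectation of $a_c-a_{\min}$, where $c$ is the first action drawn in epoch $j$. By A2, $r_{j_0}\le2\sigma$. Lemma 4 gives

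$$
r_{j+1}\le r_j/8+45s_j2^{-j}.
$$

The units $s_j$ are nondecreasing, so

$$
r_j\le2\sigma\,8^{j_0-j}+Cs_j2^{-j}.
$$

Suppose that step $T$ lies in epoch $J$. Every step has nonnegative expected excess loss. Hence A1, (A.7) and (6) yield

$$
T\bigl(\mathbb E(\Phi_T)-a_{\min}\bigr)
\le\sum_{j=j_0}^JL_j\bigl(2r_j+41s_j2^{-j}\bigr)
\le C\sigma NR^2+Cs_JN2^J.
$$

If $J>j_0$, then (6) gives $T\ge L_{J-1}\ge N4^J$ and $L_J\le2^9T$. Therefore

$$
\mathbb E(\Phi_T)-a_{\min}\le C\sigma\frac{NR^2}{T}+Cs_J\sqrt{\frac NT}.
$$

When $\Lambda=\ln N$, we have $R=1$ and $N/T\le\sqrt{N/T}$. This gives (3) under (7). It gives (5) under (8), because $L_J\le2^9T$. When $\Lambda=0$, we have $R\le3\ln N$, which gives (4).

If $J=j_0$, then $T\le L_{j_0}\le CNR^2$. All three inequalities then follow from the trivial bound $\mathbb E(\Phi_T)-a_{\min}\le2\sigma$. □
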